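# A Sub-Gaussian Threshold and a Critical Batch Size for Non-convex Pairwise SGD with Lipschitz Hessians

Claude

*Autonomous unpublished manuscript*

## Abstract

In existing stability bounds for non-convex pairwise stochastic gradient descent (SGD), a sub-Weibull tail affects only constants and logarithms. This paper shows that the tail can change the polynomial rate, and locates the change. We consider nonnegative 1-smooth losses with a $\rho$-Lipschitz Hessian in arbitrary dimension. The gradient noise and the square root of the initial loss have a sub-Weibull$(\theta,K)$ envelope, with $K\rho$ above a constant depending on $\theta$. The algorithm runs to time $T$ on $n$ samples, with step sizes $c/t$, $c\le1/2$, and batches of $b$ pairs, where $bT\le n^2$. Put
$$b_*=\big(K\rho(\log n)^{\theta-1/2}\big)^{1/\min\{\theta,1\}}.$$
For large $n$ and up to a factor $n^{\varepsilon}$, the worst-case expected generalization error is $T^{c/(1+c)}/n$ when $b/b_*$ is sufficiently small. It is $\min\{T^c,(bT)^{c/(1+2c)}\}/n$ when $b/b_*$ is sufficiently large. The same holds for on-average model stability. Thus single-pair SGD changes its exponent at the sub-Gaussian index $\theta=1/2$, and for heavier tails a polylogarithmic batch gives a polynomial improvement.

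## 1 Introduction

Ranking, metric learning and AUC maximization use losses defined on pairs of samples, and they are commonly trained by SGD. For non-convex losses, algorithmic stability is the main source of guarantees that do not depend on the dimension.

The paper *Learning Guarantees for Non-convex Pairwise SGD with Heavy Tails*, cited below as [LG], replaces the bounded gradient assumption by sub-Weibull gradient noise. For 1-smooth losses and step sizes $c/t$ with $c\le1/2$, its Theorem 4.4 gives the stability bound
$$\mathcal O\big(n^{-1}\,\Gamma(2\theta+1)^{1/2}\,T^{1/2}(\log T)^{3/2}\big),$$
and the proof gives $T^c$ in place of $T^{1/2}$. We ask how far this exponent can be lowered, and whether the best exponent depends on $\theta$.

One might expect no dependence. The usual stability recursion needs only two moments of the noise, and a sub-Weibull variable is polylogarithmically bounded with high probability. For losses with a Lipschitz Hessian, this expectation is wrong.

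The reason is that a nonnegative loss limits how much SGD can move. With a Lipschitz Hessian, sustaining the fastest overfitting requires the training loss to fall by order $\log n$. One unlucky batch can supply this amount, because noise of size $G$ can raise the loss by order $G^2$. For $b=1$, noise of size $\sqrt{\log n}$ can have probability $\exp(-\Theta((\log n)^{1/(2\theta)}))$. This is $n^{-o(1)}$ for $\theta>1/2$ and is smaller than every power of $n$ for $\theta<1/2$.

In the setting of the abstract, and up to factors $n^\varepsilon$, the contributions are as follows.

- *A lower bound caused by the tail.* Below the critical batch size $b_*$, we construct a loss with bounded derivatives of every order $j\ge2$ and generalization error $T^{c/(1+c)}/n$. This rate is optimal. For $b=1$, $\theta>1/2$ and $T\ge n^\varepsilon$, the loss can be chosen so that the error becomes negligible when its Weibull noise is replaced by Gaussian noise.
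- *The critical batch size, up to constants.* Above $b_*$, the optimal rate is $\min\{T^c,(bT)^{c/(1+2c)}\}/n$. For $\theta>1/2$ the worst-case error is therefore not monotone in the batch size.

## 2 Related Work

**Stability of non-convex SGD.** Hardt et al. (2016) proved the bound $\mathcal O(T^{c/(1+c)}/n)$ for bounded, Lipschitz, smooth losses. Shen et al. (2019) and Lei et al. (2021) gave pairwise versions. Kuzborskij & Lampert (2018) used a Lipschitz Hessian to obtain data-dependent bounds for one pass with $c=\mathcal O(\log^{-2}T)$.

Zhang et al. (2022) gave a lower bound of order $T^c/n^{1+c}$ on uniform stability, which does not itself bound the generalization error from below. Their arXiv version also states an upper bound of that order, up to $\log n$, for $T>n$. The bounded pointwise example in Theorem 4.5 is incompatible with that statement at $T=2n$.

Nikolakakis et al. (2023) obtained a generalization lower bound of order $T^{\log(1+c)}/n$ for general smooth losses. By Theorem 4.1, that exponent is not attained at $b=1$ in the class studied here, where nonnegativity of the loss is essential.

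**SGD with heavy-tailed noise.** In Madden et al. (2020), Li & Liu (2022) and [LG], the sub-Weibull index enters through constants and logarithms. Raj et al. (2023) studied stability under $\alpha$-stable noise, and Chen et al. (2026) treated clipped and normalized methods. These works do not give a threshold in $\theta$ or $b$ for the exponent of the expected error.

**Sources of the techniques.** Storing samples in the iterate is familiar from convex lower bounds (Amir et al., 2021; Koren et al., 2022). Our sequential activation of blocks is modeled on the chains of Carmon et al. (2020). The upper bound is inspired by the principle of Yomdin (1987) that smoothness limits local volume growth. It also uses truncated test functions, as in Boccardo & Gallouët (1989).

## 3 Preliminaries

### 3.1 Notations

Let $S=(z_1,\dots,z_n)$ and $S'=(z'_1,\dots,z'_n)$ be independent i.i.d. samples from $\mathcal D$. For a loss $f(w;z,z')$ with $w$ in a Euclidean space, put
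$$F(w)=\mathbb E f(w;z,z'),\qquad F_S(w)=\frac1{n(n-1)}\sum_{i\ne j}f(w;z_i,z_j).$$
The set $S^i$ has $z_i'$ in place of $z_i$, and $S^{ij}$ has both $z_i$ and $z_j$ replaced.

### 3.2 Definitions

**Definition 3.1.** *(Pairwise minibatch SGD) Let $w_1=0$ and*
$$w_{t+1}=w_t-\frac{\eta_t}{b}\sum_{m=1}^b\nabla f(w_t;z_{i_{t,m}},z_{j_{t,m}}).$$
*The draws $(i_{t,m},j_{t,m})$ are independent uniform ordered pairs of distinct indices. Unless stated otherwise, $\eta_t=c/t$ with $0<c\le1/2$.*

**Definition 3.2.** *With the same draws in both runs, the generalization error and the $\ell_1$ on-average model stability (Lei & Ying, 2020; [LG]) are*
$$\mathrm{gen}=\mathbb E[F(w_T)-F_S(w_T)],\qquad \mathrm{stab}=\frac1{n(n-1)}\sum_{i\ne j}\mathbb E\|w_T(S)-w_T(S^{ij})\|.$$

### 3.3 Assumptions

**Assumption 3.3.** *The loss is nonnegative and its gradient is 1-Lipschitz in $w$.*

For a $\beta$-smooth loss, divide $f$ by $\beta$ and read $c$ as $\beta\eta_1$.

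**Assumption 3.4.** *The Hessian of the loss is $\rho$-Lipschitz in $w$.*

**Assumption 3.5.** *(Sub-Weibull envelope) There is a measurable $\sigma(z,z')\ge0$ with*
$$\sup_w\|\nabla f(w;z,z')-\nabla F(w)\|\le\sigma(z,z'),\qquad f(0;z,z')\le\sigma(z,z')^2,\qquad \mathbb Ee^{(\sigma/K)^{1/\theta}}\le2.$$

The noise condition of [LG] is imposed conditionally on $S$ and along the trajectory. By Lemma B.2(b), Assumption 3.5 implies it at every $w$, with $K$ enlarged by a factor depending on $\theta$, outside an event of probability $\mathcal O(n^{-20})$. Our upper bounds use the envelope itself.

Let $\mathcal C(\theta,K,\rho)$ be the class of pairs $(f,\mathcal D)$ satisfying all three assumptions, in any finite dimension.

## 4 Main Results

Fix $c\in(0,1/2]$, $\theta,K,\rho>0$ and $\varepsilon\in(0,1)$. **Throughout this section, $n$ is sufficiently large in terms of these parameters, $T\ge2$, and $bT\le n^2$.** The last condition allows about one pass over all pairs. The constant $K_\theta$ depends only on $\theta$. The transition is governed by
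$$\lambda=\frac{K\rho(\log n)^{\theta-1/2}}{b^{\min\{\theta,1\}}}=(b_*/b)^{\min\{\theta,1\}}.$$
All proofs are in Appendix B. We begin with a bound for every tail, obtained by adapting the argument of Hardt et al. (2016).

**Theorem 4.1.** *Under Assumptions 3.3 and 3.5, for deterministic step sizes $0\le\eta_t\le c/t$:*

*(a) $|\mathrm{gen}|\le K(30\log n)^\theta\,\mathrm{stab}+\mathcal O(n^{-3})$.*

*(b) Both $|\mathrm{gen}|$ and $\mathrm{stab}$ are at most $n^{\varepsilon-1}\min\{T^c,(bT)^{c/(1+c)}\}$.*

### 4.1 Pairwise SGD below the Critical Batch Size

**Theorem 4.2.** *There is $\lambda_+=\lambda_+(\varepsilon,c,\theta)\ge1$ such that, if $K\rho\ge K_\theta$ and $\lambda\ge\lambda_+$, some member of $\mathcal C(\theta,K,\rho)$ satisfies*
$$\min\{\mathrm{gen},\mathrm{stab}\}\ge n^{-1-\varepsilon}\,T^{c/(1+c)}.$$
*For every $j\ge2$, the $j$-th derivative of its loss is bounded in terms of $j$ and $\rho$ only.*

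Here $b$ is at most polylogarithmic, so this matches Theorem 4.1(b). The construction uses the pairwise structure: a term that is antisymmetric in $(z,z')$ cancels from $F$ and $F_S$ but still moves SGD. The next result isolates the tail as the cause of the error.

**Corollary 4.3.** *Let $\theta>1/2$, $K\rho\ge K_\theta$, $b=1$ and $T\ge n^\varepsilon$. The example in Theorem 4.2 can be chosen with samples $z=(a,\zeta)$, where $\zeta$ is independent of $a$ and has a fixed Weibull law. If that law is replaced by any fixed sub-Gaussian law, the same loss has $|\mathrm{gen}|=\mathcal O(n^{-20})$.*

### 4.2 Pairwise SGD above the Critical Batch Size

**Theorem 4.4.** *There is $\lambda_-=\lambda_-(\varepsilon,c,\theta)>0$ with the following property. Suppose deterministic step sizes satisfy $0\le\eta_t\le c/t$ and $\lambda^2\max_t\eta_t\le\lambda_-^2$. Then every member of $\mathcal C(\theta,K,\rho)$ satisfies*
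$$\max\{|\mathrm{gen}|,\mathrm{stab}\}\le n^{\varepsilon-1}\min\{T^c,(bT)^{c/(1+2c)}\}.$$

For $\eta_t=c/t$, the hypothesis holds whenever $\lambda\le\lambda_-$. For $b=1$ and $\theta>1/2$, it also holds if the first $\mathcal O((\log n)^{2\theta-1})$ steps of the schedule are skipped.

**Theorem 4.5.** *If $K\rho\ge K_\theta$, some member of $\mathcal C(\theta,K,\rho)$ satisfies*
$$\min\{\mathrm{gen},\mathrm{stab}\}\ge n^{-1-\varepsilon}\min\{T^c,(bT)^{c/(1+2c)}\}.$$
*Its loss is bounded, Lipschitz and independent of $z'$, and has the derivative bounds of Theorem 4.2.*

### 4.3 The Phase Transition

Combining the four theorems gives the following.

**Corollary 4.6.** *Let $K\rho\ge K_\theta$. The suprema of $|\mathrm{gen}|$ and of $\mathrm{stab}$ over $\mathcal C(\theta,K,\rho)$ are within a factor $n^\varepsilon$ of*
$$\frac{T^{c/(1+c)}}n\quad\text{if }\lambda\ge\lambda_+,\qquad\qquad \frac{\min\{T^c,(bT)^{c/(1+2c)}\}}n\quad\text{if }\lambda\le\lambda_-.$$

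Table 1: Optimal rates, up to $n^{o(1)}$, for $c=1/2$, $T=n$ and $K\rho\ge K_\theta$. For $b=1$, Theorem 4.4 of [LG] gives $n^{-1/2}$.

| Tail | Batch size | Optimal rate |
|---|---|---|
| $\theta<1/2$ | $b=1$ | $n^{-3/4}$ |
| $\theta>1/2$ | $b\ll b_*$ | $n^{-2/3}$ |
| $\theta>1/2$ | $b_*\ll b\le n^{o(1)}$ | $n^{-3/4}$ |
| any $\theta$ | $b=n$ | $n^{-1/2}$ |

For sub-exponential noise, $b_*=K\rho\sqrt{\log n}$. For sub-Gaussian noise, $b_*=(K\rho)^2$ does not depend on $n$. In that case, when $K\rho$ is large, moving between two constant batch sizes already changes the polynomial rate.

## 5 Conclusions

For nonnegative smooth losses with a Lipschitz Hessian, we determined the worst-case generalization exponent on both sides of a critical batch size, for $c\le1/2$, $bT\le n^2$ and $K\rho\ge K_\theta$. The exact exponent for fixed intermediate $\lambda$ remains open.

The examples depend on $(n,T,b)$. The heavy-tailed one has very large dimension, and its error comes from rare runs. We do not impose the gradient dominance condition used in the later sections of [LG], and we claim no lower bound under it.

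## A Notations

Write $\ell=\log n$, $\Sigma=K(30\ell)^\theta$ and $\bar\eta=\max_t\eta_t$. Constants $C$ may change between lines and depend on $(c,\theta,K,\rho,\varepsilon)$. A subscripted constant such as $C_\theta$ depends only on its subscripts. The notation $X\lesssim Y$ means $X\le\ell^CY$. All estimates are uniform in $b$ and $T$.

Put $\nabla_t=\nabla F_S(w_t)$, and write the batch gradient as $\nabla_t+\xi_t$. Put $\Delta_t^i=w_t(S)-w_t(S^i)$.

**Scaling.** Replacing $f$ by $r^2f(\cdot/r)$ preserves Assumption 3.3 and $K\rho$. It multiplies the iterates by $r$, the error by $r^2$ and $\rho$ by $1/r$. We take $\rho=1$ in the upper bounds. In the lower bounds we take $\rho$ to be a sufficiently large absolute constant.

**Negligible events.** Let $\sigma_*$ be the maximum of $\sigma$ over pairs of distinct entries of $(S,S')$, so $\mathbb E\sigma_*^4\le Cn^2$. A nonnegative 1-smooth function satisfies $\|\nabla f\|^2\le2f$. Hence $\|\nabla f(w)\|\le\sqrt2\sigma+\|w\|$, and all iterates have norm at most $Cn\sigma_*$.

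We will bound sums of at most $n^2$ terms, each at most $Cn^2(1+\sigma_*^2)$. By Cauchy–Schwarz, discarding an event of probability $\mathcal O(n^{-20})$ from each term changes the expectation by $\mathcal O(n^{-3})$. We call such events negligible.

## B Proofs of Main Results

### B.1 Lemmas

**Lemma B.1** (Pinelis, 1994). *If a Hilbert-space martingale $M_k$ starts at zero and its increments are bounded in norm by constants $a_k$, then $\mathbb P(\max_k\|M_k\|\ge x)\le2\exp(-x^2/(2\sum a_k^2))$.*

Let $n_1=\ell^{2\theta+4}$. Call step $t$ *early* if $bt\le n_1$, and *late* otherwise.

**Lemma B.2.** *Under the hypotheses of Theorem 4.1, the following hold outside a negligible event.*

*(a) $\sigma_*\le\Sigma$.*

*(b) $\frac1{n(n-1)}\sum_{i\ne j}\exp\big((\sigma(z_i,z_j)/K_1)^{1/\theta}\big)\le2$, where $K_1=40^\theta K$.*

*(c) $\|\sum_t\eta_t\xi_t\|\le\ell^{-1/2}$ over every interval of late steps.*

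*(d) $\sum_{t<T}\eta_t\|\nabla_t\|^2\le C_\theta\bar\eta\lambda^2\ell+o(\ell)$.*

*(e) $\max_{t\le T}\|w_t\|\lesssim1$.*

**Proof.** Part (a) is a union bound. The kernel in (b) has 40th moment at most 2, and hence mean at most $2^{1/40}$. The U-statistic is an average of means of $\lfloor n/2\rfloor$ independent terms. Its centered 40th moment is therefore $\mathcal O(n^{-20})$, and Markov's inequality gives (b).

Now condition on an $S$ satisfying these bounds. Then $F_S(0)\le C$. If $\sigma_{t,m}$ is the envelope of a drawn pair, the noise of that draw has norm at most $\min\{\sigma_{t,m}+C,2\Sigma\}$.

*Early steps.* We claim that
$$\sum_{\rm early}\eta_t\|\xi_t\|^2\le C_\theta\bar\eta\lambda^2\ell+o(\ell).\tag{1}$$
For $\theta<1/2$, the left side is at most $C\ell^{2\theta}\log\ell=o(\ell)$. For $\theta\ge1/2$, put
$$Y_{t,m}=\big((\sigma_{t,m}/K_1)^{1/\theta}-\log n_1\big)_+,\qquad Z_t=\sum_mY_{t,m}.$$
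There are at most $n_1$ early variables $Y_{t,m}$. They are independent, and $\mathbb Ee^{Y_{t,m}}\le1+2/n_1$ by (b). Thus $\sum_{\rm early}Z_t\le21\ell$ outside a negligible event. Concavity for $\theta\le1$, and superadditivity for $\theta\ge1$, give
$$\|\xi_t\|\le C(\log\ell)^\theta+C_\theta KZ_t^\theta\, b^{-\min\{\theta,1\}}.$$
Since $\sum_{\rm early} Z_t^{2\theta}\le(21\ell)^{2\theta}$, inequality (1) follows.

*Late steps.* Here $\eta_t/b\le1/n_1$ and $\sum_{\rm late}\eta_t^2/b\le1/n_1$. Lemma B.1, applied draw by draw, gives (c). It also gives $\|\xi_t\|\le\Sigma\ell/\sqrt b$ for all $t<T$, so $\sum_{\rm late}\eta_t^2\|\xi_t\|^2\le1$.

Conditionally on the past, Hoeffding's lemma yields
$$\mathbb E e^{-\ell^2\eta_t\langle\nabla_t,\xi_t\rangle}\le e^{2\ell^4\Sigma^2\eta_t^2\|\nabla_t\|^2/b}\le e^{\ell^2\eta_t\|\nabla_t\|^2/4}.$$
Hence $-\sum_{\rm late}\eta_t\langle\nabla_t,\xi_t\rangle\le1+\frac14\sum_{\rm late}\eta_t\|\nabla_t\|^2$ with probability at least $1-e^{-\ell^2}$.

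Smoothness and $\eta_t\le1/2$ imply
$$F_S(w_{t+1})-F_S(w_t)+\tfrac{\eta_t}2\|\nabla_t\|^2\le\min\Big\{\tfrac{\eta_t}2\|\xi_t\|^2,\ -\eta_t\langle\nabla_t,\xi_t\rangle+\eta_t^2\|\xi_t\|^2\Big\}.$$
Sum the first bound over early steps and the second over late steps. Since $F_S\ge0$, this proves (d). Part (e) follows from (d), Cauchy–Schwarz, $\sum_{t<T}\eta_t\le C\ell$ and $\|\xi_t\|\le2\Sigma$. ∎

For each pair in batch $t$ that contains $i$, add its envelopes on $S$ and on $S^i$. Let $X_t^i$ be the total divided by $b$.

**Lemma B.3.** *Under the same hypotheses, $\mathbb E(\sum_iX_t^i)^2\le C$ and*
$$\|\Delta^i_{t+1}\|\le(1+\eta_t)\|\Delta^i_t\|+\eta_tX_t^i.\tag{2}$$
*The indices not drawn before step $u$ contribute at most $C(T/u)^c$ to $\mathbb E\sum_i\|\Delta_T^i\|$.*

**Proof.** Given the draws, $b\sum_iX^i_t$ is a sum of $4b$ variables distributed as $\sigma$, which gives the moment bound. Inequality (2) follows from smoothness and Assumption 3.5. Unroll it using $\prod_{k=t+1}^{T-1}(1+\eta_k)\le(T/t)^c$. The stated contribution is at most $C\sum_{t\ge u}(T/t)^c/t\le C(T/u)^c$. ∎

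### B.2 Proof of Theorem 4.1

Put $g=f-F$. Since $w_T(S^{ij})$ is independent of $(z_i,z_j)$,
$$\mathrm{gen}=\frac1{n(n-1)}\sum_{i\ne j}\mathbb E\big[g(w_T(S^{ij});z_i,z_j)-g(w_T(S);z_i,z_j)\big].$$
The function $g(\cdot;z_i,z_j)$ is $\sigma(z_i,z_j)$-Lipschitz. Part (a) follows from Lemma B.2(a).

The triangle inequality gives $n\,\mathrm{stab}\le2\,\mathbb E\sum_i\|\Delta_T^i\|$. At most $2b(u-1)$ indices are drawn before step $u$. Lemmas B.2(e) and B.3 therefore give
$$n\,\mathrm{stab}\lesssim b(u-1)+(T/u)^c.$$
Taking $u=1$ and $u=\lceil(T^c/b)^{1/(1+c)}\rceil$, and using (a), proves (b). ∎

By part (a), it suffices below to bound $\mathrm{gen}$ from below and $\mathrm{stab}$ from above, with some slack in $\varepsilon$.

### B.3 Proofs of Theorem 4.2 and Corollary 4.3

Put $\alpha=\varepsilon/10$. If $T<n^\alpha$, Theorem 4.2 follows from Theorem 4.5 applied with $\alpha$ in place of $\varepsilon$. That theorem is proved independently in B.5. So assume $T\ge n^\alpha$. The hypothesis $\lambda\ge1$ gives $b\lesssim1$.

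Fix a smooth nondecreasing $\chi$ that equals 0 on $(-\infty,1]$ and 1 on $[2,\infty)$. Fix a smooth $\phi\ge0$ on $[0,\infty)$ with $\phi(r)=r$ on $[0,4]$, $|\phi'|\le1$, and $\phi=0$ on $[12,\infty)$. On any Euclidean space put
$$W(x)=\int_{\|x\|}^\infty\phi(r)\,dr.$$
This function and its derivatives are bounded independently of the dimension. At radius $r$ its Hessian eigenvalues are $-\phi'(r)$ and $-\phi(r)/r$, so it is 1-smooth.

We first build a loss of height $\mathcal O(\ell)$ that overfits. We then use the noise to lift the iterate to that height.

**Lemma B.4.** *There are an alphabet $[d]$ and a smooth loss*
$$V(X;a,a')=V_0(X)+V_1(X;a,a')-R(X;a)$$
*with the following properties.*

*(i) $0\le V\le C_\alpha\ell$ and $\|\nabla^2V\|\le1-\alpha/2$. Derivatives of order $j\ge3$ are bounded by $C_j$.*

*(ii) $V_1$ is antisymmetric in $(a,a')$, $0\le R\le1$, and $\frac1d\sum_aR(X;a)\le n^{-3}$. Both $V_1-R$ and its gradient are bounded by 1.*

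*(iii) Let the letters $a_1,\dots,a_n$ be independent and uniform, and run SGD on $V$ from step 2 with $X_2=0$. With probability $1-o(1)$,*
$$\frac1n\sum_iR(X_T;a_i)\ge n^{-1-5\alpha}T^{c/(1+c)}.$$

**Proof.** *Construction.* Let $\kappa$ be a sufficiently small absolute multiple of $\alpha$. Let $q\ge4$ be an integer that is sufficiently large in terms of $\alpha$. Put
$$L=\sqrt q,\quad u=\lfloor T^{(1-6\alpha)c/(1+c)}\rfloor,\quad N=bu,\quad J=\lceil\log_qN\rceil,\quad Q=q^J,\quad d=n^3Q.$$
The variable is $X=(s,x_0,\dots,x_J)$, with $s\in\mathbb R$ and $x_k\in(\mathbb R^d)^{\otimes q^k}$. With $\hat x=x/\|x\|$, define
$$\pi(x)=(1-\chi(\|x\|))\,x,\qquad\Theta(x)=\chi(\|x\|/L)\,\hat x^{\otimes q},\qquad\psi(s)=\chi(s)(1-\chi(s-2)).$$
Let $\Pi_a$ be the projection onto the span of the basis tensors $e_{a_1}\otimes\dots\otimes e_{a_Q}$ that contain the letter $a$. Set
$$V_0=1+(1-\alpha)\Big[W(s)+L^2\sum_{k=0}^JW(x_k/L)\Big]+\kappa\sum_{k=1}^J\big[2-\langle\pi(x_k),\Theta(x_{k-1})\rangle\big],$$
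$$V_1=-\kappa\,\psi(s)\langle\pi(x_0),e_a-e_{a'}\rangle,\qquad R=\kappa\ell^{-2}\chi(\|x_J\|/L)\,\|\Pi_a\hat x_J\|^2.$$
Start with all $x_k=0$ and $s=\prod_{t=2}^{u-1}(1+(1-\alpha)\eta_t)^{-1}$. A translation of $s$ makes this point the origin.

*Properties (i) and (ii).* Along a unit-speed line, $\hat x$ moves on a great circle, and its angle $\vartheta$ satisfies $|\vartheta^{(j)}|\le C_j\|x\|^{-j}$. The $q$-th tensor power $\gamma(\vartheta)$ of this circle has
$$\langle\gamma(\vartheta),\gamma(\vartheta')\rangle=\cos^q(\vartheta-\vartheta').$$
Hence $\|\gamma^{(j)}\|^2$ is the $2j$-th moment of a sum of $q$ independent signs, which is at most $C_jq^j$. Since $\Theta$ vanishes for $\|x\|\le\sqrt q$, the chain rule and polarization bound its $j$-th derivative by $C_j$.

Each block of variables occurs in at most two of the terms multiplied by $\kappa$. For $j\ge2$, the sum of those terms therefore has $j$-th derivative at most $C_j\kappa$. The other nonconstant terms have a block-diagonal Hessian of norm at most $1-\alpha$, and bounded higher derivatives.

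Each basis tensor contains at most $Q$ letters, so $\sum_a\|\Pi_a\hat x\|^2\le Q$. Together with $J=\mathcal O(\ell)$, $\|\pi\|\le2$ and the smallness of $\kappa$, these facts give (i) and (ii).

*Recording the samples.* Until step $u$ all $x_k$ vanish, and $s_u=1$. While $s\in[1,4]$, its increment lies in $[\eta_t/2,5\eta_t]$. Thus $s$ first passes 4 at a step $u'\le Cu$ with $\sum_{u\le t<u'}\eta_t\le7$, after spending at least $u/3$ steps in $[2,3]$. It never decreases afterwards, so $V_1$ is inactive from step $u'$ on.

Up to step $u'$ we have $\|x_0\|\le7\sqrt2e^7\kappa\le1$, and the blocks $x_1,\dots,x_J$ remain zero. At step $u'$,
$$x_0=\sum_{u\le t<u'}\tau_t\sum_{m=1}^b\big(e_{a_{i_{t,m}}}-e_{a_{j_{t,m}}}\big).$$
Here $0\le\tau_t\le C/N$, and $\tau_t\ge1/(CN)$ for at least $u/3$ steps.

Among the letters drawn in $[u,Cu]$, the expected number of coinciding pairs is at most $CN^2/n$. This is $o(N)$ because $N\lesssim n^{2/3}$. So with probability $1-o(1)$ there are $o(N)$ coincidences. On that event $\|x_0\|$ has order $N^{-1/2}$, and $v=\hat x_0$ satisfies
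$$v_a^2\ge1/(CN)\quad\text{for at least $N/2$ distinct letters of the sample.}\tag{3}$$

*Amplifying the record.* From step $u'$ until $\|x_J\|>L$, we claim that $x_k=r_kv^{\otimes q^k}$ with $r_k\ge0$. At such a point the angular factor of every coupling term is maximal, and a zero block can be pushed only along $v^{\otimes q^k}$. The term $R$ is inactive. With $p(r)=(1-\chi(r))r$, the increment of $r_k$ is therefore $\eta_t$ times
$$(1-\alpha)L\phi(r_k/L)+\kappa\chi(r_{k-1}/L)\,p'(r_k)+\kappa L^{-1}\chi'(r_k/L)\,p(r_{k+1}),\tag{4}$$
where terms with nonexistent indices are omitted.

We have $p'=1$ on $[0,1]$, $\kappa p'\ge-\alpha$ on $[1,2]$, and $p'=0$ beyond 2. So (4) is nonnegative, which proves the claim by induction. Moreover:

- for $k=0$ and $r_0\le2L$, expression (4) is at least $(1-\alpha)r_0$;
- for $k\ge1$, $r_{k-1}\ge2L$ and $r_k\le2L$, it is at least $(1-3\alpha)(r_k+\kappa)$.

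Once $\|x_J\|>L\ge2$, the map $\pi$ vanishes near $x_J$, so this block decouples from the others. The term $R$ adds an outward increment and an orthogonal increment of norm at most $C\eta_t\ell^{-2}$. Thus the growth bounds remain valid for $r_J=\|x_J\|$, and $\hat x_J$ stays within $C/\ell$ of $v^{\otimes Q}$ up to time $T$.

Measure elapsed time by $\sum\eta_t$. For $t\ge u$ we have $\log(1+(1-3\alpha)\eta_t)\ge(1-4\alpha)\eta_t$. Hence $r_0$ reaches $2L$ within time $\log\sqrt N/(1-5\alpha)+C$. By the choice of $q$, each later radius reaches $2L$ within additional time
$$1+\frac{\log(3L/\kappa)}{1-4\alpha}\le\frac{\log L}{1-5\alpha}.$$
Since $J\log L\le\log\sqrt N+C$, the total time is at most
$$\frac{\log N}{1-5\alpha}+C\le\frac{1-6\alpha}{1-5\alpha}\cdot\frac c{1+c}\log T+C\log\ell.$$
The available time is at least $c\log(T/u)-C\ge\frac c{1+c}\log T-C$. This is larger, because $\log T\ge\alpha\ell$. Thus $\|x_J\|\ge2L$ at time $T$.

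Finally, $Q\ge N$, so every letter in (3) satisfies
$$\|\Pi_av^{\otimes Q}\|^2=1-(1-v_a^2)^Q\ge1/C.$$
Therefore $\frac1n\sum_iR(X_T;a_i)\ge N/(Cn\ell^2)$. Since $N\ge\frac12n^{-4\alpha}T^{c/(1+c)}$, this proves (iii). ∎

**Proof of Theorem 4.2.** Let $z=(a,\zeta)$, where $a$ is uniform on $[d]$ and $\zeta\ge0$ is independent of $a$, with
$$\mathbb P(\zeta>x)=e^{-(x/K')^{1/\theta}},\qquad K'=K/C_\theta.$$
For a pair put $g=\zeta-\zeta'$ and $h=\sqrt{1+g^2}$. Add a real coordinate $y$, and define
$$f(y,X;z,z')=\chi(y/G)\,V(X;a,a')+\frac\alpha4\big[h^2-gh\tanh(y/h)\big],\tag{5}$$
where $G=C_\alpha\sqrt\ell$ with a sufficiently large constant.

*Membership in the class.* The loss is nonnegative. Since $\|\nabla V\|^2\le2V$, differentiating $\chi(y/G)$ adds at most an absolute multiple of $V/G^2+\sqrt V/G$ to the Hessian norm. This is at most $\alpha/4$ by the choice of $G$. The last term of (5) adds at most $\alpha/4$, so $f$ is 1-smooth. The same computation bounds its derivatives of order $j\ge3$ by $C_j$.

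The function $\sigma=3+|g|$ is an envelope. Since $(\zeta/K')^{1/\theta}$ is a standard exponential variable, Assumption 3.5 holds once $C_\theta$ and $K_\theta$ are large.

*The error.* The antisymmetric terms cancel from both $F$ and $F_S$. The term $h^2$ does not depend on the parameter and contributes zero in expectation. By Lemma B.4(ii),
$$\mathrm{gen}=\mathbb E\,\chi(y_T/G)\Big[\frac1n\sum_iR(X_T;a_i)-\frac1d\sum_aR(X_T;a)\Big],\tag{6}$$
where the first average is nonnegative and the second is at most $n^{-3}$.

*The unlucky batch.* Put $k=b$ if $\theta\le1$, and $k=1$ otherwise. Let $H=16Gb/(c\alpha k)$. Let $\mathcal E$ be the event that, in the first batch:

- all $2b$ indices are distinct;
- the first entries of the first $k$ pairs have $\zeta\in[H,2H]$;
- the second entries of all pairs have $\zeta\le G$.

On $\mathcal E$ we have $X_2=0$ and $y_2\ge\frac{c\alpha}4(kH/b-G)\ge3G$. Since $b\lesssim1$, the first and third conditions have probability $1-o(1)$. Hence
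$$\mathbb P(\mathcal E)\ge\tfrac12\exp\big(-2k(H/K')^{1/\theta}\big)\ge\tfrac12\exp\big(-C_{\alpha,c,\theta}\,\lambda^{-1/\theta}\ell\big)\ge n^{-\alpha},$$
provided that $\lambda_+$ is large in terms of $(\alpha,c,\theta)$.

While $y\ge2G$, the variable $X$ follows SGD on $V$ exactly. Since $\tanh'(x)\le x^{-2}$, the coordinate $y$ then moves by at most $\eta_t/G^2$ times the batch mean of $h^3$.

Given $\mathcal E$, a later draw has $\mathbb Eh^3\le C+CH^3k/n\le C$. The sum of these movement bounds over $2\le t<T$ thus has conditional mean at most $C\ell/G^2\le C$. By Markov's inequality, $y$ stays above $2G$ with conditional probability $1-o(1)$.

The letters and the later draws are independent of $\mathcal E$. Lemma B.4(iii) and (6) now give
$$\mathrm{gen}\ge\tfrac12n^{-1-6\alpha}T^{c/(1+c)}-n^{-3}\ge n^{-1-7\alpha}T^{c/(1+c)}.\qquad∎$$

**Proof of Corollary 4.3.** Take $G=\sqrt\ell\log\ell$ in (5). Since $\theta>1/2$, we have $G^{1/\theta}=o(\ell)$, so the preceding proof still applies.

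Now let $\zeta$ be sub-Gaussian. Lemma B.2(b), applied with index $1/2$, shows that the empirical law of $g$ is sub-Gaussian outside a negligible event. Condition on such an $S$.

Until $y$ exceeds $G$, its increments are conditionally symmetric, because the order of the drawn pair is uniform. They are bounded by $\eta_t|g|$, so their conditional moment generating functions at $x$ are at most $e^{Cx^2\eta_t^2}$. Since $\sum\eta_t^2\le1$, the exponential maximal inequality gives $\mathbb P(\max_ty_t>G\mid S)\le e^{-G^2/C}$. By (6), $|\mathrm{gen}|\le\mathbb P(y_T>G)=\mathcal O(n^{-20})$. ∎

### B.4 Proof of Theorem 4.4

Theorem 4.1 gives the bound with $T^c$, which is the smaller one when $b\ge T^{2c}$. Otherwise put $N_*=(bT)^{2c/(1+2c)}\in[b,n]$.

For each power of two $u\le N_*/b$, let $I$ be the set of indices first drawn in $[u,2u)$. By Lemma B.3, the indices in none of these sets contribute at most $C\sqrt{N_*}$ to $\mathbb E\sum_i\|\Delta^i_T\|$.

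Fix one such $u$, and put $N=bu$ and $t_1=\lfloor uN^{1/(2c)}\rfloor\le T$. Then $|I|\le2N$. We will prove
$$\mathbb E\sum_{i\in I}\|\Delta_T^i\|\le n^{\varepsilon/2}\sqrt{N(T/t_1)^c}.\tag{7}$$
This suffices, because there are $\mathcal O(\ell)$ values of $u$ and, as $c\le1/2$,
$$N(T/t_1)^c\le2N^{1/2-c}(bT)^c\le2N_*.$$

Regard $\omega=(S,\text{draws})$ as a vertex, and let $\omega^i$ use $S^i$ with the same draws. Define a measure $\nu$ on labeled edges $(\omega,\omega',i)$ by
$$\int\varphi\,d\nu=\mathbb E\sum_{i\in I}\varphi(\omega,\omega^i,i).$$
It has mass at most $2N$ and is symmetric in the two endpoints. For a vector function $v$ of the vertex, write $\partial v=v(\omega)-v(\omega')$. For symmetric $\mu\le\nu$, put
$$D_\mu(v)=\int\|\partial v\|^2d\mu,\qquad A_\mu(v)=\sup_{\|h\|_\infty\le1}\int\langle\partial v,h(\omega)\rangle\,d\mu.$$
The seminorm $A_\mu(v)$ is the $L^1$ norm of the graph Laplacian of $v$.

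**Lemma B.5.** $D_\nu(w_{t_1})+A_\nu(w_{t_1})\lesssim1$.

**Proof.** Let $n_t^i$ count the pairs of batch $t$ that contain $i$, and let $n_t^{ij}$ count those that contain both $i$ and $j$. Put
$$U_i=\sum_{u\le t<T}\eta_tn_t^i/b,\qquad U_{ij}=\sum_{u\le t<T}\eta_tn^{ij}_t/b.$$
Each is a sum of independent variables in $[0,1/N]$. Since $\mathbb EU_i\le C\ell/N$, a Chernoff bound gives $\max_iU_i\le C\ell/N$ outside a negligible event. Also $\mathbb EU_{ij}\lesssim n^{-2}$ and $\operatorname{Var}U_{ij}\le\mathbb EU_{ij}/N$, so $\sum_{i\ne j}\mathbb EU_{ij}^2\lesssim1/N$.

By (2) and Lemma B.2(a), replacing one coordinate $i\in I$ of $S$ or of $S^j$ changes $w_t$ by at most
$$\gamma_t=C\Sigma\ell\,(t/u)^c/N.$$
Since $\gamma_{t_1}\lesssim N^{-1/2}$, this bounds $D_\nu$.

For distinct $i,j\in I$, let $\Delta_t^{ij}=w_t(S)-w_t(S^i)-w_t(S^j)+w_t(S^{ij})$. Consider the same second difference of the gradient of a drawn pair.

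- If the pair avoids $i$ and $j$, it is at most $\|\Delta_t^{ij}\|+\gamma_t^2$. To see this, complete the first three iterates to a parallelogram and use Assumption 3.4.
- If the pair contains exactly one of $i,j$, it is at most $2\gamma_t$, by grouping terms with the same loss.
- If the pair contains both, comparison with $\nabla F$ bounds it by $2\gamma_t+4\Sigma$.

Therefore
$$\|\Delta_{t+1}^{ij}\|\le(1+\eta_t)\|\Delta_t^{ij}\|+\eta_t\Big[\gamma_t^2+\frac{2\gamma_t(n_t^i+n_t^j)+4\Sigma n_t^{ij}}b\Big].$$
Unrolling from $\Delta_u^{ij}=0$, with $(t_1/t)^c\gamma_t=\gamma_{t_1}$, gives $\|\Delta_{t_1}^{ij}\|\lesssim1/N+\sqrt N\,U_{ij}$. Hence $\mathbb E\sum_{i\ne j\in I}\|\Delta_{t_1}^{ij}\|^2\lesssim1$.

Given the draws, the operators $P_i=\mathrm{Id}-\mathbb E_{z_i}$ are commuting orthogonal projections in $L^2$. With $w=w_{t_1}$,
$$A_\nu(w)^2\le\mathbb E\Big\|\sum_{i\in I}P_iw\Big\|^2=\mathbb E\sum_{i,j\in I}\|P_iP_jw\|^2.$$
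Here $P_iw=\mathbb E_{S'}\Delta_{t_1}^i$, and $P_iP_jw=\mathbb E_{S'}\Delta_{t_1}^{ij}$ for $i\ne j$. Jensen's inequality completes the proof. ∎

Choose an integer $\Lambda\ge800^{8/\varepsilon}$. Divide $[t_1,T]$ into $J$ windows by $t_{j+1}=\min\{\Lambda t_j,T\}$. Put $M=2\Lambda^c$ and $\delta=M^{-4}$. In each window, both $\prod(1+\eta_t)$ and $\sum\eta_t$ are at most $M$.

On an edge labeled $i$, let $Y=\sum\eta_tX_t^i$, summed over the window. By Lemma B.3, a constant $C_*\ge1$ bounds $\int(MY+M^4Y^2)\,d\nu$ in every window. Define
$$\Phi_\mu(v)=A_\mu(v)+D_\mu(v)/\delta+C_*.$$
The next lemma shows that this potential grows by a factor $\mathcal O(M)$, rather than $\mathcal O(M^2)$, where the iterate barely moves.

**Lemma B.6.** *Let $v$ and $w$ be the iterates at the start and end of a window. Let $\mu\le\nu$ be symmetric, and put $\Phi=\Phi_\mu(v)$. For $r\in[\delta,2\delta]$, split $\mu=\mu_0+\mu_1+\mu_{\rm cut}$ according to whether $\|w-v\|\le r$ at both endpoints, at neither, or at exactly one. For some $r$,*
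$$\Phi_{\mu_0}(w)\le100M\Phi,\qquad\Phi_{\mu_1}(w)\le100M^2\Phi,\qquad\int d\mu_{\rm cut}\le C\sqrt{N\Phi}.$$

**Proof.** By (2), $\|\partial w_t\|\le M(\|\partial v\|+Y)$ throughout the window. Let $H_t(\omega)$ be the batch Hessian at $w_t(\omega)$. Taylor's theorem gives
$$\big\|\partial w_{t+1}-(\mathrm{Id}-\eta_tH_t(\omega))\,\partial w_t\big\|\le\eta_t\big(\tfrac12\|\partial w_t\|^2+X_t^i\big).$$
Thus $\partial w$ equals a matrix of norm at most $M$, depending only on $\omega$, applied to $\partial v$, plus an error of norm at most $MY+M^4(\|\partial v\|^2+Y^2)$. It follows that
$$A_\mu(w)\le M\Phi,\qquad D_\mu(w)/\delta\le2M^2\Phi.\tag{8}$$

Put $x=w-v$, so $A_\mu(x)\le2M\Phi$. Let $h$ be the projection of $x$ onto the ball of radius $3\delta$, and put $e=\langle\partial x,\partial h\rangle$. Monotonicity of the projection gives $e\ge0$. Symmetry of $\mu$ gives
$$\int e\,d\mu=2\int\langle\partial x,h(\omega)\rangle\,d\mu\le12\delta M\Phi.\tag{9}$$

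Suppose one endpoint value $x'$ has norm at most $2\delta$. If the other value $x$ has norm at most $3\delta$, then $e=\|x-x'\|^2$. Otherwise $h=3\delta\hat x$ and $\langle\hat x,h-x'\rangle\ge\delta$, so
$$e=\|x-h\|\,\langle\hat x,h-x'\rangle+\|h-x'\|^2\ge\delta\|x-x'\|.$$

Choose $r$ uniformly in $[\delta,2\delta]$, and let $p$ be the probability that a given edge is cut. Then $p\le\min\{1,\|\partial x\|/\delta\}$, and $p=0$ unless one endpoint has $\|x\|\le2\delta$. Hence $\delta p\|\partial x\|\le e$ and $\delta^2p^2\le e$. By (9),
$$\int p\|\partial w\|\,d\mu\le\int\Big(\frac e\delta+\frac{\delta p^2}2+\frac{\|\partial v\|^2}{2\delta}\Big)d\mu\le19M\Phi,\qquad\int p\,d\mu\le\sqrt{24NM\Phi/\delta}.$$
By Markov's inequality, some $r$ makes both $\int\|\partial w\|\,d\mu_{\rm cut}$ and $\int d\mu_{\rm cut}$ at most three times these bounds.

Restricting a test function to one side of the cut gives, for $k=0,1$,
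$$A_{\mu_k}(w)\le A_\mu(w)+\int\|\partial w\|\,d\mu_{\rm cut}\le58M\Phi.$$
On $\mu_0$ we have $\|\partial x\|^2=e$, so $D_{\mu_0}(w)/\delta\le2\Phi+24M\Phi$. On $\mu_1$ we use (8). Adding the terms proves the lemma. ∎

We now prove (7). Apply Lemma B.6 to $\nu$ in the first window and discard the cut edges. Repeat on both remaining cells in the next window, and continue in this way. Each cell carries a binary word, in which a 1 means that the iterate moved by more than $\delta$ in that window.

Only $\mathcal O(\log\ell)$ windows contain early steps. On the event of Lemma B.2, any other window with movement above $\delta$ has $\sum\eta_t\|\nabla_t\|\ge\delta/2$, and hence $\sum\eta_t\|\nabla_t\|^2\ge\delta^2/(4M)$. On that event the number of ones is therefore at most
$$B=C_\theta M^9\bar\eta\lambda^2\ell+o(\ell).$$
Choose $\lambda_-$ so that $M^{B/2}\le n^{\varepsilon/8}$ for large $n$. This choice depends only on $(\varepsilon,c,\theta)$.

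Stop splitting a cell once it has more than $B$ ones. Such cells are disjoint and have total mass $\mathcal O(Nn^{-20})$. There are at most $2^{J+1}$ other cells, and each has potential at most
$$\bar\Phi=(100M)^JM^B\,\Phi_\nu(w_{t_1}).$$
Bound each cut by its mass and each final cell by Cauchy–Schwarz. With Lemma B.5 this gives
$$\int\min\{1,\|\partial w_T\|\}\,d\nu\le C2^J\sqrt{N\bar\Phi}\lesssim800^{J/2}M^{B/2}\sqrt{N\Lambda^{cJ}}.$$
Since $J\le1+\log(T/t_1)/\log\Lambda$ and $T\le n^2$, the last expression is at most $Cn^{\varepsilon/4}\sqrt{N(T/t_1)^c}$. Lemma B.2(e) removes the truncation at a polylogarithmic cost. This proves (7) and the theorem. ∎

### B.5 Proof of Theorem 4.5

Use $\alpha$, $\chi$ and $W$ from B.3. Let $z$ be uniform on $[2n]$. For $s\in\mathbb R$ and $x\in\mathbb R^{2n}$, define
$$f(s,x;z,z')=(1-\alpha)\big[W(s)+W(x)\big]+\kappa\big[1-\chi(s)\tanh x_z\big],$$
where $\kappa>0$ is small in terms of $\alpha$ and $c$. This loss is nonnegative and 1-smooth. Its value and each of its derivatives are bounded by absolute constants. It thus belongs to the class when $K\rho\ge K_\theta$.

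Put
$$N=\min\{T^{2c},(bT)^{2c/(1+2c)}\}\le n,\qquad u=\lfloor TN^{-1/(2c)}\rfloor\ge1.$$
Then $bu\ge N/2$, $T/u\ge\sqrt2$ and $\sqrt N\le(T/u)^c\le2\sqrt N$. Translating $s$ as before, start at $x=0$ and $s=2\prod_{t<u}(1+(1-\alpha)\eta_t)^{-1}$.

All coordinates are nonnegative and nondecreasing in time. While $s\le4$, each step multiplies $s$ by at least $1+(1-\alpha)\eta_t$, with equality while $s\le1$. So $\chi(s_t)=0$ for $t<u/C_c$, and $\chi(s_t)=1$ for $t\ge u$. Coordinatewise,
$$x_T\le\kappa\sum_{u/C_c\le t<T}(T/t)^c\,\frac{\eta_t}b\sum_me_{z_{i_{t,m}}}.$$
Two different draws have the same letter with probability at most $2/n$. Hence, for small $\kappa$,
$$\mathbb E\|x_T\|^2\le C_c\,\kappa^2(T/u)^{2c}\Big(\frac1{bu}+\frac1n\Big)\le\frac12.$$
With probability at least $1/2$, therefore, $\|x_t\|\le1$ for all $t\le T$. On that event, for $t\ge u$,
$$\|x_{t+1}\|_1\ge(1+(1-\alpha)\eta_t)\|x_t\|_1+\kappa\eta_t\tanh'(1).$$
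Since $T/u\ge\sqrt2$, this yields
$$\|x_T\|_1\ge\kappa\tanh'(1)\Big[\prod_{t=u}^{T-1}(1+(1-\alpha)\eta_t)-1\Big]\ge N^{(1-\alpha)/2}/C.$$

On every run, $x_T$ is supported on letters of $S$. Each such letter has empirical weight at least $1/n$ and population weight $1/(2n)$. Thus
$$F(w_T)-F_S(w_T)\ge\frac\kappa{2n}\sum_a\tanh\big((x_T)_a\big)\ge0.$$
Taking expectations gives $\mathrm{gen}\ge N^{(1-\alpha)/2}/(Cn)\ge n^{-1-\alpha}\sqrt N$, which proves the theorem. ∎
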